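# Consensus-Based Distributed Estimation under Heterogeneous Delays: Quadratic Bounds for Time-Varying Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single time-scale estimators with scalar consensus weights are usually designed with constant gains and a sufficient bound on the delays. This paper asks what any choice of gains can achieve, including time-varying gains designed with full knowledge of the delays. Suppose that some cycle of sensors misses an unstable mode, and let the delays be at most $\bar\tau$. For a pattern with only two delay values, $\bar\tau-1$ and $\bar\tau$, every gain sequence has settling time $\Omega(\bar\tau^2)$. Its peak mean-squared error (MSE), from a nondegenerate initial error, is $e^{\Omega(\bar\tau^2)}$. With any fixed level of round-off noise, so is its steady-state MSE. Relaying the measurements would give $e^{O(\bar\tau)}$. The exponent 2 is sharp. Under an observability condition that holds for almost all weights, periodic gains tolerate arbitrary delays and settle in $O(\bar\tau^2)$ steps. For rational data satisfying this condition, their MSE is $e^{O(\bar\tau^2)}$.

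**Index Terms:** Distributed estimation, consensus, communication time-delays, periodic gains, performance limits.

## I. Introduction

Delayed links force a sensor network to estimate an unstable system from old data, so some loss of accuracy is unavoidable. If measurements are relayed over links with delays at most $\bar\tau$, every sensor can run a centralized predictor with MSE $e^{O(\bar\tau)}$. Single time-scale estimators are simpler. Each sensor averages the received estimates once, with scalar weights, and corrects the result with its own output. This work determines the worst-case cost of that simplicity under long delays.

Khan and Jadbabaie [2] related the instability that such estimators can track to the network, without delays. Doostmohammadian, Khan, Pirani and Charalambous [1] introduced the delayed estimator studied here. They proposed a spectral test for the delays that a constant gain tolerates, and the test is also used in [3]. Other observers add local states [4] or use mode-dependent or matrix weights [5], [6]. For the observer of [6], an example shows that delays need not limit the convergence rate, and their effect on noise performance is posed as an open problem. Time-varying gains are a classical tool in decentralized control [7], and they give deadbeat memoryless feedback for single-input single-output systems [8], [9]. We know of no earlier superexponential bound that holds for all gains.

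We keep the messages and weights of [1] and let the gains vary in time. The lower bounds assume a *blind cycle*, that is, a cycle of sensors that all miss the same unstable mode. The upper bounds assume *reconstructibility*, a delayed form of distributed observability. The results are as follows.

- If a blind cycle's links are one step faster than the others, every gain sequence has settling time $\Omega(\bar\tau^2)$ and peak MSE $e^{\Omega(\bar\tau^2)}$. With round-off noise, the MSE bound also holds in steady state (Theorem 1).
- For uniformly random delays and with round-off noise, the steady-state MSE is superexponential with probability tending to one (Theorem 2).
- Periodic gains settle in $O(\bar\tau^2)$ steps, with MSE $e^{O(\bar\tau^2)}$ for rational data (Theorem 3).
- If each sensor may filter its innovation with $q\le\bar\tau$ extra states, the optimal worst-case settling time is $\Theta(\bar\tau^2/(q+1))$ (Theorem 4).

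A three-sensor example satisfies both sets of assumptions for all delays. It also shows that the test of [1] is not sufficient for heterogeneous delays.

The lower bounds combine two known ideas: removing a few vertices from a linear circuit, as in [10], and counting volume growth, as in data-rate theorems [11]. The upper bound annihilates one direction at a time, a familiar approach to deadbeat design (cf. [8], [9]). The sensitivity of difference equations to small changes in their delays is classical [12].

*Paper organization:* Section II gives the model. Section III proves the bounds, Section IV presents the example, and Section V concludes. The Appendix shows that reconstructibility is generic.

## II. The Framework

### A. System-Output Model

There are $N\ge2$ sensors, each with one output:

$$x_k=Ax_{k-1}+\nu_k,\qquad y^i_k=C_ix_k+\zeta^i_k .$$

Here $x_k\in\mathbb R^n$, and $\nu_k\sim\mathcal N(0,Q)$ and $\zeta_k\sim\mathcal N(0,R)$ are independent white noises. The matrix $C$ has rows $C_i$.

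**Assumption 1.** $A$ is invertible, $(A,C)$ is observable, every $C_i$ is nonzero, and $R\succ0$.

### B. Network and Delay Model

**Assumption 2.** The directed network $\mathcal G$ is strongly connected and has all self-links. The matrix $P=[p_{ij}]$ is row-stochastic, with $p_{ij}>0$ exactly when there is a link $(j,i)$ from $j$ to $i$. This link has a fixed, known delay $\tau_{ij}\in\{0,\dots,\bar\tau\}$, and $\tau_{ii}=0$.

Both assumptions hold throughout. We call $(\tau_{ij})$ a *delay pattern* and put

$$d_{ij}=\tau_{ij}+1,\qquad d=\bar\tau+1,\qquad D=nNd .$$

The letter $c$ denotes positive constants that depend only on $A,C,P,Q,R$ and may change between uses. We write $|\cdot|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius.

### C. The Estimator

For $k\ge1$, sensor $i$ computes

$$\hat x^i_{k|k-1}=\sum_jp_{ij}A^{d_{ij}}\,\hat x^j_{k-d_{ij}|k-d_{ij}},\tag{1}$$

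$$\hat x^i_{k|k}=\hat x^i_{k|k-1}+L^i_k\big(y^i_k-C_i\hat x^i_{k|k-1}\big)-\omega^i_k.\tag{2}$$

The gains $L^i_k\in\mathbb R^n$ are arbitrary deterministic vectors. The terms $\omega^i_k\sim\mathcal N(0,\varepsilon^2I)$, with $0\le\varepsilon\le1$, are independent round-off noises. Taking $\varepsilon=0$ and $L^i_k=K_iC_i^\top$ gives the estimator of [1], indexed as in its augmented form.

Put $F^i_k=I-L^i_kC_i$. The errors $z^i_k=x_k-\hat x^i_{k|k-1}$ and $e^i_k=x_k-\hat x^i_{k|k}$ satisfy

$$z^i_k=\sum_jp_{ij}\Big(A^{d_{ij}}e^j_{k-d_{ij}}+\sum_{t=0}^{\tau_{ij}}A^t\nu_{k-t}\Big),\qquad e^i_k=F^i_kz^i_k-L^i_k\zeta^i_k+\omega^i_k.\tag{3}$$

Let $e_k$ stack the $e^i_k$, and let $\underline e_k=(e_k;\dots;e_{k-\bar\tau})\in\mathbb R^D$. We assume that $\underline e_0\sim\mathcal N(0,I)$, independently of the noises. The noise-free transition matrix from $\underline e_l$ to $\underline e_k$ is $\Phi(k,l)$.

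A pair $(i,k)$ is an *event*. Link $(j,i)$ leads from the event $(j,k-d_{ij})$ to $(i,k)$ for each $k\ge1$. A *free response* is a solution of (3) with zero gains and no noise. The free response to a vector $w$ placed at $(j,l)$ is

$$f^i_k=\beta^i_kA^{k-l}w,\qquad 0\le\beta^i_k\le1.\tag{4}$$

Here $\beta^i_k$ sums the products of the weights along all paths from $(j,l)$ to $(i,k)$. It is at most one because $P$ is row-stochastic.

### D. Problem Statement

The *settling time* $k^*$ is the first time from which the noise-free $\underline e_k$ stays zero for every $\underline e_0$. It is infinite if there is no such time. We also define

$$\mathrm{MSE}_{\rm peak}=\sup_{k\ge0}\max_i\mathbb E|e^i_k|^2,\qquad \mathrm{MSE}_\infty=\limsup_{k\to\infty}\max_i\mathbb E|e^i_k|^2 .$$

The problem is to find how small the gains can make these quantities as $\bar\tau$ grows.

**Definition 1.** A simple directed cycle $\gamma$ of $\ell\ge2$ sensors is *blind* if some unit vector $v\in\mathbb C^n$ satisfies $Av=\lambda v$ with $|\lambda|>1$, and $C_iv=0$ for all $i$ on $\gamma$. The product of the weights on $\gamma$ is denoted by $p_\gamma$.

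**Remark 1.** Suppose that links are bidirectional and that the sensors in some neighborhood all miss a mode with $|\lambda|>1$. Then two adjacent sensors form a blind cycle. Networks without local observability are the setting that motivates [1].

Write the free response as $\underline e_k=M\underline e_{k-1}$, so that $M$ is the matrix $\overline{PA}$ of [1]. Let $\bar C\underline e_k=(C_1e^1_k;\dots;C_Ne^N_k)$.

**Definition 2.** A delay pattern is *reconstructible* if $\ker\bar C$ contains no eigenvector of $M$ with a nonzero eigenvalue.

This condition is necessary for $k^*<\infty$, since such an eigenvector gives a nonvanishing error with zero innovations. For almost every $P$, it holds for all delay patterns at once (Lemma 4 in the Appendix).

## III. Limits of Distributed Estimation in Presence of Delays

### A. A Determinant That the Gains Cannot Change

A blind cycle carries many messages at once, and their errors along $v$ are amplified on every lap. We show that the gains can undo the resulting growth in volume only through a small set of events. The errors at those events must therefore be very large.

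Let $\gamma$ be the blind cycle $i_0\to i_1\to\dots\to i_\ell=i_0$. Let $T$ be the sum of the $d_{ij}$ along it, and put

$$g=p_\gamma|\lambda|^T .$$

For $0\le s<\ell$, let $t_{i_s}$ be the sum of the $d_{ij}$ over the first $s$ links. Put $t_i=0$ for sensors off $\gamma$, and $\Delta_{ij}=d_{ij}+t_j-t_i$.

Fix an integer $u$, and let $\{\cdot\}$ denote the fractional part. The *phase* of the event $(i,k)$ is $\{u(k-t_i)/T\}$. Link $(j,i)$ advances the phase, modulo one, by its *drift* $\{u\Delta_{ij}/T\}$. The links of $\gamma$ have zero drift. Call $u$ *admissible* if every other link, including every self-link, has positive drift. In that case let $\theta$ be the largest drift, and put

$$\mu=\frac{1-\theta}{nN\theta}.$$

An event with phase at least $1-\theta$ is a *checkpoint*. Over $T$ consecutive steps, a sensor's phases are equally distributed on the multiples of $\gcd(u,T)/T$. Since $\theta$ is such a multiple, the sensor has exactly $\theta T$ checkpoints in these steps.

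The messages in flight on $\gamma$ at time zero are the events $(i_s,k)$ with $-d_{i_{s+1}i_s}<k\le0$. On these events, $k-t_{i_s}$ takes each of the values $-T+1,\dots,0$ once. Hence exactly $h=(1-\theta)T$ of them are not checkpoints. We call these $h$ events *tokens*.

For an integer $m\ge1$, put $r=nN\theta mT$, so that $mh=\mu r$. Define a linear map $J_m:(\alpha,\omega)\mapsto(\alpha',e^\circ)$ on $\mathbb C^h\times\mathbb C^r$ by running (3) as follows.

- The initial error at each token is $v$ times the corresponding entry of $\alpha$. All other initial errors are zero.
- The vector $\omega$ lists the $\omega^i_k$ at the checkpoints with $1\le k\le mT$. All other noise is zero.
- The vector $e^\circ$ lists the errors at those checkpoints.
- The entry of $\alpha'$ for the token $(i,k)$ is $v^*e^i_{k+mT}$.

**Lemma 1.** If $u$ is admissible, then $|\det J_m|=g^{mh}$ for every gain sequence.

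*Proof.* The error at a checkpoint is its own $\omega^i_k$ plus a function of $\alpha$ and of earlier entries of $\omega$. So $(\alpha,\omega)\mapsto(\alpha,e^\circ)$ is triangular with unit diagonal. It follows that $\det J_m$ is the determinant of the map $\alpha\mapsto\alpha'$ obtained by holding $e^\circ=0$.

When $e^\circ=0$, each error is a sum over paths that start at tokens and avoid the checkpoints. On such a path every phase is below $1-\theta$ and every drift is at most $\theta$. The phase therefore never wraps around, and it increases strictly on every link outside $\gamma$.

Order the tokens by phase. The output of a token $(i,k)$ is read at $(i,k+mT)$, which has the same phase. Tokens of larger phase cannot contribute to it. A token of equal phase can contribute only along links of $\gamma$. Following these links backward from $(i,k+mT)$ gives a single path, which leads to $(i,k)$ after $m$ laps. Thus $\alpha\mapsto\alpha'$ is triangular.

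At every sensor $j$ on $\gamma$ we have $F^j_tv=v$ for all $t$. Hence every diagonal entry equals $(p_\gamma\lambda^T)^m$. ∎

**Lemma 2.** If $u$ is admissible, every gain sequence satisfies

$$k^*>(\mu-1)T,\qquad \mathrm{MSE}_\infty\ge\varepsilon^2g^{2\mu}.$$

*Proof.* Suppose $k^*<\infty$ and take $m=\lceil k^*/T\rceil$. The entries of $\alpha'$ are read from $\underline e_{mT}$, so $\omega=0$ implies $\alpha'=0$. The first $h$ columns of the nonsingular matrix $J_m$ are then supported on $r$ rows. Thus $h\le r$, that is, $m\ge\mu$. This gives the first bound.

For the second, let $\varepsilon>0$ and $\mathrm{MSE}_\infty<\sigma^2<\infty$. Multiply the last $r$ columns of $J_m$ by $\varepsilon$. Each row now lists the coefficients of a component of some $e^i_k$ along orthonormal directions of the standard Gaussian vector $(\underline e_0,\omega/\varepsilon)$. Its squared norm is therefore at most $\mathbb E|e^i_k|^2$, which is below $\sigma^2$ for all large $k$. Hadamard's inequality gives

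$$\varepsilon^rg^{mh}\le c'\sigma^{r+h},$$

with $c'$ independent of $m$. Taking $r$-th roots and letting $m\to\infty$ yields $\sigma\ge\varepsilon g^\mu$. ∎

### B. The Quadratic Lower Bound

**Theorem 1.** Let $\gamma$ be a blind cycle and $\bar\tau\ge2$. Give its links the delay $\bar\tau-1$, and give all other links between distinct sensors the delay $\bar\tau$. Then every gain sequence satisfies

$$k^*>\ell\bar\tau\Big(\frac{\bar\tau-1}{nN}-1\Big),\tag{5}$$

$$\mathrm{MSE}_\infty\ge\varepsilon^2\big(p_\gamma|\lambda|^{\ell\bar\tau}\big)^{2(\bar\tau-1)/(nN)},\tag{6}$$

and, even if $\varepsilon=0$,

$$\ln\mathrm{MSE}_{\rm peak}\ge\frac{\ell\,(\ln|\lambda|)^2}{2nN\ln\rho(A)}\,\bar\tau^2-c\bar\tau.\tag{7}$$

*Proof.* Here $T=\ell\bar\tau$, and all $t_i$ are multiples of $\bar\tau$. Take $u=\ell$, so that $(i,k)$ has phase $\{k/\bar\tau\}$. Every link outside $\gamma$ has $d_{ij}\in\{1,\bar\tau+1\}$ and drift $1/\bar\tau$. Thus $u$ is admissible and $\mu=(\bar\tau-1)/(nN)$. Lemma 2 gives (5) and (6).

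For (7), put $\sigma^2=\mathrm{MSE}_{\rm peak}\ge1$, which we may assume finite. Put

$$\rho=\rho(A),\qquad b=\frac{\ln|\lambda|}{\ln\rho}\le1,\qquad m=\lfloor b\mu\rfloor .$$

If $m=0$, then $\bar\tau\le c$ and (7) is trivial. Otherwise $r\le bh$, and we bound $J_m$ by columns. As in Lemma 2, the entries of the first $h$ columns have modulus at most $\sigma$.

Each remaining column comes from the closed-loop response $e$ to a unit vector placed at a checkpoint, say at time $l$. Let $f$ be the free response to the same vector. By (3), $e-f$ is the closed-loop response, from rest, to the measurement noise

$$\zeta^i_k=C_if^i_k,\qquad k>l .$$

Since $R\succ0$, the linear map from the sequence $\zeta$ to any $e^i_k$ has norm at most $c\sigma$. By (4), $|f^i_k|\le c(k-l+1)^n\rho^{k-l}$. Since $mT\le c\bar\tau^2$, the column has norm at most $\sigma\bar\tau^{c}\rho^{mT-l}$.

The checkpoint times are $s\bar\tau-1$ for $1\le s\le m\ell$, and their mean is at least $mT/2$. Hadamard's inequality and $r\le bh$ now give

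$$g^{mh}\le(\sigma\bar\tau^c)^{h+r}\rho^{rmT/2}\le(\sigma\bar\tau^c)^{2h}|\lambda|^{hmT/2}.$$

Hence $\sigma^2\ge\bar\tau^{-2c}\big(p_\gamma|\lambda|^{T/2}\big)^m$. Substituting $m$ and $T$ gives (7). ∎

### C. Random Delays

Superexponential error is not confined to one pattern. We next draw the delays as in the simulations of [1], before the gains are designed. We use Banaszczyk's transference theorem [13]: for a full-rank lattice in $\mathbb R^j$, the covering radius times the length of a shortest nonzero dual vector is at most $j/2$.

**Theorem 2.** Suppose there is a blind cycle. Let the $E$ links between distinct sensors have independent delays, uniform on $\{0,\dots,\bar\tau\}$. Fix $0<s<1/E$. With probability tending to one as $\bar\tau\to\infty$, every gain sequence satisfies

$$k^*\ge\bar\tau^{1+s},\qquad\mathrm{MSE}_\infty\ge\varepsilon^2\exp(\bar\tau^{1+s}).$$

*Proof.* Choose $s<s'<1/E$ and put $H=\lfloor d^{s'}\rfloor$. Condition on the delays of $\gamma$. With probability tending to one, $T\ge d/\ln d>H$.

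Let $\Delta_1,\dots,\Delta_{E-\ell}$ be the values $\Delta_{ij}$ on the other links between distinct sensors. They are independent, and each is uniform on $d$ consecutive integers. Consider the lattice

$$\Lambda=\mathbb Z\cdot T^{-1}(1,\Delta_1,\dots,\Delta_{E-\ell})+\mathbb Z^{E-\ell+1}.$$

Its dual consists of the integer vectors $b$ with $b_0+\sum_{j\ge1}b_j\Delta_j\equiv0\pmod T$.

Fix $b\ne0$ with $|b|_\infty\le H$. If only $b_0$ is nonzero, the congruence fails. If $b_j\neq0$ for some $j\ge1$, the solutions $\Delta_j$ are at least $T/H$ apart. The congruence then has probability at most $H/T+1/d$. There are at most $(2H+1)^{E-1}$ such vectors. So the probability that the dual contains one is $O(H^E\ln d/d)$, which tends to zero.

Otherwise the covering radius of $\Lambda$ is at most $E/(2H)$. Some lattice point then has all its coordinates in $[E/(2H),3E/(2H)]$. For large $d$, these coordinates are the drifts of an admissible $u$, the first being that of the self-links. Hence $\mu\ge cH$. Lemma 2 and $T\ge d/\ln d$ complete the proof. ∎

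### D. Periodic Gain Design

Put $\mathcal O=(\bar CM;\bar CM^2;\dots;\bar CM^D)$. The entries of $\mathcal Ow$ are the innovations during the first $D$ steps of the free response from $\underline e_0=w$.

To remove one error direction, we first replace it by an error that every sensor can see.

**Lemma 3.** Let $S=(nN+N+1)d$, and let $w\in\mathbb R^D$ be a unit vector with $\mathcal Ow\ne0$. There are gains for $1\le k\le S$ such that $\Phi(S,0)w=0$. These gains, and all $\Phi(k,l)$ with $0\le l\le k\le S$, have norm at most $e^{cd}\max\{1,1/|\mathcal Ow|\}$.

*Proof.* Draw $\xi$ uniformly from $[-1,1]^n$. For a nonzero row $b$, the event $|b\xi|\le t|b|_\infty$ has probability at most $t$. Apply this with $t=1/(2NS)$ to the rows $C_iA^k$, which satisfy $|C_iA^k|\ge|C_i|\,\|A^{-1}\|^{-k}$. We obtain a $\xi$ for which $\xi_k=A^k\xi$ satisfies

$$|\xi_k|\le e^{cd},\qquad|C_i\xi_k|\ge e^{-cd}\qquad\text{for all }i\text{ and }1\le k\le S.\tag{8}$$

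Let $f$ be the free response from $w$, and put $k_1=D+(N-1)d$.

*Stage 1: $1\le k\le k_1$.* Let $o=C_{j_0}f^{j_0}_{k_0}$, with $k_0\le D$, be an entry of $\mathcal Ow$ of largest modulus. Then $|o|\ge|\mathcal Ow|/\sqrt{ND}$. Use zero gains, except for

$$L^{j_0}_{k_0}=-B\xi_{k_0}/o,$$

where $B>0$ is chosen below. By (4), the error becomes $e^i_k=f^i_k+B\beta^i_k\xi_k$, where $\beta$ belongs to the event $(j_0,k_0)$. Strong connectivity and the self-links give $\beta^i_k\ge p_{\min}^S$ for all $i$ and $k_1\le k\le S$. Here $p_{\min}$ is the least positive weight.

*Stage 2: $k_1<k\le k_1+d$.* Put

$$\phi^i_k=\sum_{j:\,k-d_{ij}\le k_1}p_{ij}A^{d_{ij}}f^j_{k-d_{ij}},\qquad L^i_k=\frac{\phi^i_k}{C_i(\phi^i_k+B\beta^i_k\xi_k)} .$$

The vectors $\phi^i_k$ do not depend on $B$ and have norm at most $e^{cd}$. By (8), some $B\le e^{cd}$ makes all denominators nonzero and gives $|L^i_k|\,|C_i|\le1$. By induction on $k$,

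$$z^i_k=\phi^i_k+B\beta^i_k\xi_k,\qquad e^i_k=B\beta^i_k\xi_k .$$

*Stage 3: $k_1+d<k\le S$.* Use $L^i_k=\xi_k/(C_i\xi_k)$, so that $F^i_k\xi_k=0$. Each $z^i_k$ is now a multiple of $\xi_k$, so $e^i_k=0$. This stage lasts $d$ steps, and therefore $\underline e_S=0$.

*Norms.* The bounds on the gains follow from their formulas. The step at time $k_0$ also satisfies the stated bound.

At all other times in Stages 1 and 2, $\|F^i_k\|\le2$. Put $a_0=2\max\{1,\|A\|\}$. For any noise-free solution, (3) then gives

$$a_0^{-k}|e^i_k|\le\max_{j:\,p_{ij}>0}a_0^{-(k-d_{ij})}|e^j_{k-d_{ij}}| .$$

So transitions over these times have norm at most $e^{cd}$.

Now start any solution within Stage 3, and let $f'$ be the free response from the same state. Every correction at time $k$ is a multiple of $\xi_k$. Hence $z^i_k-f'^i_k$ is a multiple of $\xi_k$, and $e^i_k=F^i_kf'^i_k$. The large gains of this stage thus do not compound, and its transitions have norm at most $e^{cd}$ by (8).

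Every $\Phi(k,l)$ is a product of at most four of these pieces, with the step at $k_0$ appearing at most once. ∎

**Theorem 3.** For every reconstructible delay pattern there are periodic gains with bounded MSE whose period and settling time are at most $nN(nN+N+1)d^2$. If $A$, $C$ and $P$ have rational entries, these gains satisfy

$$\mathrm{MSE}_\infty\le\mathrm{MSE}_{\rm peak}\le e^{cd^2}.$$

*Proof.* By the Cayley–Hamilton theorem, $\ker\mathcal O$ is $M$-invariant. By reconstructibility, $M$ is nilpotent on it. A solution that starts there has zero innovations, so it vanishes after $D$ steps under any gains.

Let $\sigma_1\le\dots\le\sigma_{r_0}$ be the nonzero singular values of $\mathcal O$. Suppose that the range of the transition matrix built so far lies in $\ker\mathcal O\oplus\mathcal U_j$, where $\mathcal U_j\subseteq(\ker\mathcal O)^\perp$ has dimension $j$. This holds initially with $j=r_0$.

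By the Courant–Fischer theorem, $\mathcal U_j$ contains a unit vector $w$ with $|\mathcal Ow|\ge\sigma_j$. Append the block of Lemma 3 for $w$. It annihilates both $w$ and $\ker\mathcal O$, so the new range has dimension at most $j-1$. In particular, it lies in some $\ker\mathcal O\oplus\mathcal U_{j-1}$.

After $r_0\le D$ blocks, the transition matrix is zero. Repeat the schedule with period $\Pi=r_0S$. Every transition over at least $2\Pi$ steps is then zero, so the MSE is bounded.

Now let $Z$ be a common denominator of the entries of $A,C,P$. Each entry of $\mathcal O$ is a sum of products of at most $2D+d+1$ such entries. A nonzero minor of order $r_0$ therefore has modulus at least

$$Z^{-(2D+d+1)D}\ge e^{-cd^2}.$$

The product $\prod_j\sigma_j$ is at least this modulus. Also $\sigma_j\le e^{cd}$ by (4). Consequently

$$\prod_j\max\{1,1/\sigma_j\}=\frac{\prod_j\max\{1,\sigma_j\}}{\prod_j\sigma_j}\le e^{cd^2}.$$

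A nonzero transition meets at most two periods. By Lemma 3, all gains and all transitions thus have norm at most $e^{cd^2}$. Finally, (3) writes $\underline e_k$ as a sum of at most $2\Pi+1$ nonzero terms, each with root mean square at most $e^{cd^2}$. Minkowski's inequality gives the result. ∎

### E. Local Memory and Settling Time

Now give each sensor $q$ extra scalar states, initially zero. Its correction in (2) and its new extra state may be any time-varying linear functions of its innovation and its previous extra state. This includes innovation filters of the kind used in [4].

**Theorem 4.** Let $0\le q\le\bar\tau$.

(i) For the blind cycle and delay pattern of Theorem 1, every such estimator has

$$k^*\ge\frac{\bar\tau(\bar\tau-1)}{2(n+q)N}.$$

(ii) For every reconstructible pattern, some such estimator has $k^*\le cd^2/(q+1)$.

*Proof.* (i) Attach the extra state to the error at each event, and include it in $\omega$ and $e^\circ$ at the checkpoints. The extra state travels only along self-links, and $v$ produces no innovation on $\gamma$. So Lemma 1 and the rank argument of Lemma 2 hold with $n+q$ in place of $n$. They give

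$$k^*>(\mu-1)\ell\bar\tau,\qquad \mu=\frac{\bar\tau-1}{(n+q)N}.$$

This proves (i) if $\mu\ge2$. If $\mu<2$, use the trivial bound $k^*>\bar\tau$.

(ii) Theorem 3 covers $q\le1$. Otherwise let $\mathcal U\subseteq(\ker\mathcal O)^\perp$ have dimension $q'\le\lfloor q/2\rfloor$. We construct a block that annihilates $\mathcal U$. Choose $\xi$ with $C_jA^k\xi\ne0$ for all $j$ and $k$.

First run $D$ steps without corrections. Some $q'$ entries $\alpha_1,\dots,\alpha_{q'}$ of $\mathcal Ow$ are coordinates for $w\in\mathcal U$. Each is an innovation of some sensor, which stores it.

Next give each sensor in turn a window of $Nd$ steps. At the first steps $k$ of its window, sensor $i$ adds $B\alpha_lA^k\xi$ to its error, using one step for each $\alpha_l$ that it holds. Each addition first reaches the innovation of sensor $j$ after a lag that depends only on $i$ and $j$. The lag is at most $(N-1)d$, and it equals one if $j=i$. By (4), the addition arrives with a nonzero coefficient. Sensor $j$ stores that innovation.

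Number the $\alpha_l$ in order of transmission. Sensor $j$ then holds $(B\Gamma_j+\Gamma_j')\alpha$. Here $\Gamma_j$ is triangular with nonzero diagonal, and neither matrix depends on $B$. For large $B$, every sensor can therefore recover $\alpha$.

For the last $d$ steps, each sensor uses as its correction its own a-priori error, which is a known linear function of $\alpha$. This makes the augmented error zero.

The block has length $D+(N^2+1)d$. It uses at most $2q'$ states per sensor and writes each before reading it. It also annihilates $\ker\mathcal O$. As in Theorem 3, $\lceil D/\lfloor q/2\rfloor\rceil$ blocks suffice. ∎

### F. Discussions

1. The bound (6) depends on the weights only through $p_\gamma$. For fixed $\varepsilon>0$, it remains $e^{\Omega(\bar\tau^2)}$ for delay-dependent weights with $p_\gamma\ge e^{-o(\bar\tau)}$.
2. The gains can be designed from $\bar\tau$ alone, as sought in [1]. Concatenate the schedules of Theorem 3 over the finitely many reconstructible patterns. For each pattern, the transition over one period then contains a zero factor. The period is longer, and the quadratic upper bounds are not claimed for this design.
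3. The lower bounds concern the scalar-weight update (1). They do not apply to the observers of [5], [6]. They also say nothing about networks without a blind cycle, such as the directed ring simulated in [1].
4. The bounds are sharp in their order of growth in $\bar\tau$, and for the settling time also in $q$. Their dependence on $n$ and $N$ does not match.

## IV. Example

Take the bidirectional path $1\leftrightarrow2\leftrightarrow3$. Let $A=aI_2$ with $a>1$, $C_1=C_2=(1,0)$ and $C_3=(0,1)$. For $0<\delta<1$, let

$$P=\delta I+(1-\delta)P_0,\qquad P_0=\begin{pmatrix}0&1&0\\ 1/2&0&1/2\\ 0&1&0\end{pmatrix}.$$

*Sharpness.* Every delay pattern is reconstructible. Indeed, take an eigenvector of $M$ in $\ker\bar C$ with a nonzero eigenvalue. Each of its two state coordinates vanishes at one end of the path. The update of that end sensor forces it to vanish at sensor 2, and the update of sensor 2 forces it to vanish at the other end.

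The cycle $1\to2\to1$ is blind for $v=(0,1)^\top$. Fix rational $a$ and $\delta$. For the pattern of Theorem 1, the best settling time is therefore $\Theta(\bar\tau^2)$, and the best peak MSE is $e^{\Theta(\bar\tau^2)}$. For $a=1.04$, $\delta=1/2$ and $\bar\tau=100$, the bound (6) gives $\mathrm{MSE}_\infty\ge10^{82}\varepsilon^2$ for all gains.

*Homogeneous delays.* Use the constant gains $L^1=0$, $L^2=(1,0)^\top$ and $L^3=(0,2)^\top$. Consider first the limit $\delta=0$, with a common delay $\tau\le\bar\tau$. Over $\tau+1$ steps, the two error coordinates are multiplied by

$$a^{\tau+1}\operatorname{diag}(1,0,1)P_0\qquad\text{and}\qquad a^{\tau+1}\operatorname{diag}(1,1,-1)P_0 .$$

Both matrices have cube zero, so $\mathrm{MSE}_\infty=O(a^{6(\tau+1)})$. By continuity, this bound persists for all $\tau\le\bar\tau$ when $\delta>0$ is small enough, depending on $\bar\tau$.

Now shorten the delay between sensors 1 and 2 from $\bar\tau$ to $\bar\tau-1$ in both directions. Since $p_\gamma=(1-\delta)^2/2$, the bound (6) is uniform in small $\delta$. For fixed $\varepsilon>0$, this one-step speed-up raises the best steady-state MSE from $a^{O(\bar\tau)}$ to $a^{\Omega(\bar\tau^2)}$.

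*The test of [1].* Theorem 1 of [1] asserts stability for heterogeneous delays up to the largest $\tau$ with

$$\rho\big((I-K\overline D_C)(P\otimes A^{\tau+1})\big)<1,\qquad K\overline D_C=\operatorname{blockdiag}(L^iC_i).$$

At $\delta=0$, this matrix is similar to the direct sum of the two nilpotent matrices above. So for small $\delta>0$ the test holds for all $0\le\tau\le\bar\tau$.

Under the pattern of Theorem 1, however, the second error coordinate of sensor 2 obeys, at $\delta=0$,

$$e_k=\tfrac12a^{2\bar\tau}e_{k-2\bar\tau}-\tfrac12a^{2\bar\tau+2}e_{k-2\bar\tau-2}.$$

The product of its characteristic roots has modulus $a^{2\bar\tau+2}/2$. This exceeds one for $a=1.04$ and $\bar\tau=8$, and the instability persists for small $\delta>0$. The test is therefore not sufficient for heterogeneous delays.

## V. Conclusions and Future Directions

For almost all weights, periodic gains free the estimator of [1] from any bound on the delays. When a cycle misses an unstable mode, however, no gains avoid a worst-case settling time and log-MSE that are quadratic in the delay. The settling-time bound is attained for every reconstructible pattern, and the MSE bound is attained when the data are also rational.

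Three questions remain open: (i) the exact exponent for random delays, (ii) the optimal order for networks without a blind cycle, and (iii) whether the memory trade-off of Theorem 4 also holds for the log-MSE.

## Appendix

Generic observability without delays is studied in [1], [4]. The next lemma treats a fixed numerical pair $(A,C)$ and all delay patterns.

**Lemma 4.** For Lebesgue-almost every $P$ satisfying Assumption 2, every delay pattern is reconstructible, for every $\bar\tau$.

*Proof.* There are countably many patterns, so fix one. Write $p_{ii}=1-1/b_i$ and $p_{ij}=\tilde p_{ij}/b_i$ for $j\neq i$. Here $b_i>1$, and $\tilde P$ is irreducible and row-stochastic with zero diagonal. By Fubini's theorem, it suffices to fix $\tilde P$ and treat almost every $b$.

Let $X(s)=\operatorname{diag}(b)\,(I-[p_{ij}s^{d_{ij}}])$. Its diagonal entries are $b_i(1-s)+s$, and its other entries are $-\tilde p_{ij}s^{d_{ij}}$. Let $\chi(s,b)=\det X(s)$, and let $\chi_i$ be the principal minor that omits index $i$.

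The matrix $X(1)=I-\tilde P$ is singular. Its adjugate is $\mathbf 1\pi^\top$, where all $\pi_i>0$. Thus $\chi=(1-s)\psi$ for a polynomial $\psi$, and differentiation at $s=1$ gives

$$\psi(1,b)=\sum_i\pi_i\Big(b_i-1+\sum_j\tilde p_{ij}d_{ij}\Big).\tag{9}$$

The polynomial $\psi$ has degree one in each $b_i$, and its coefficient of $b_1\cdots b_N$ is $(1-s)^{N-1}$. In any factorization of $\psi$, (9) forces one factor to involve all the $b_i$. The other factor then depends only on $s$, divides $(1-s)^{N-1}$, and is nonzero at $s=1$. It is therefore constant. So $\psi$ is irreducible in $\mathbb C[s,b]$.

It follows that $\chi$ is coprime to each of the following polynomials.

- (a) $\partial\chi/\partial s$, because the two irreducible factors of $\chi$ are distinct and both involve $s$.
- (b) Each $\chi_i$, because $\chi_i(1,b)=\pi_i\ne0$ and $\chi_i$ does not involve $b_i$.
- (c) $\chi(\kappa s,b)$, where $\kappa\ne1$ is a ratio of eigenvalues of $A$. Indeed, $1-s$ and $1-\kappa s$ are not proportional. Neither are $\psi(s,b)$ and $\psi(\kappa s,b)$, by their coefficients of $b_1\cdots b_N$.

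The corresponding resultants in $s$ are nonzero polynomials in $b$. Fix $b$ outside their zero sets. Then $\chi(\cdot,b)$ shares no root with any polynomial in (a)–(c).

An eigenvector of $M$ in $\ker\bar C$ with eigenvalue $1/w$ gives vectors $u^1,\dots,u^N\in\mathbb C^n$, not all zero, with

$$u^i=\sum_jp_{ij}(wA)^{d_{ij}}u^j,\qquad C_iu^i=0 .$$

Substituting $s=wA$ in $\operatorname{adj}X(s)\,X(s)=\chi(s,b)I$ gives $\chi(wA,b)u^i=0$ for every $i$. By (c), at most one root of $\chi(\cdot,b)$ is an eigenvalue of $wA$. By (a), that root is simple. Hence all the $u^i$ lie in a single eigenspace $\ker(A-\lambda I)$.

By (b), a nonzero vector in $\ker X(w\lambda)$ has no zero entry. This kernel is therefore spanned by one such vector $\eta$. So $u^i=\eta_ix$ for some $x\neq0$ with $Ax=\lambda x$. The conditions $C_iu^i=0$ give $Cx=0$, which contradicts observability. ∎
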